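# The Optimal Probability of Satisfying a Temporal Logic Task under Sensor Attacks Is Computable for Finite Filter Banks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic system that must satisfy a temporal logic task while an adversary rewrites an unknown, fixed set of its sensors. The adversary sees the control input and the intact readings before it acts. We assume discrete time, finitely many inputs and outputs, and, for each fault pattern, a finite-state filter that gives the law of the next intact readings. The task is a formula over the belief of the correct filter. We prove that the best satisfaction probability that any controller can guarantee is computable to any precision, along with a near-optimal controller. We give no running-time bound for this computation. We also prove that deciding whether probability one can be attained, or approached, is 2EXPTIME-complete. The proofs rest on a dichotomy decided by linear programming: a recurrent behavior can either be produced with arbitrarily little evidence about the fault pattern, or it is exposed by a supermartingale monitor. Two examples show that finite-memory controllers can be far from optimal, and that attacks which imitate intact sensors exactly need not be the worst.

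## I. Introduction

Temporal logic describes tasks that combine safety, reachability, and repetition [2]. When the state is observed through sensors, such tasks can be stated over the belief of a filter, as in Gaussian distribution temporal logic (GDTL) [3]. A compromised sensor corrupts this belief, and with it the controller's record of its own progress.

Niu, Li, and Clark [1] posed the resulting synthesis problem. Given a formula, finitely many fault patterns, and a tolerance $\epsilon$, find a policy that satisfies the formula with probability at least $1-\epsilon$ under every pattern. They run one filter per pattern, discard conflicting filters, and enforce one accepting run by control barrier functions. Their conditions are meant to be sufficient only, and their guarantee is conditional on estimation errors remaining bounded forever. This leaves open when a suitable policy exists and what probability can be guaranteed.

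These questions concern a game in which the controller sees neither the fault pattern nor the adversary's moves. It sees an output that is partly random and partly forged. For general partially observed systems, even without an adversary, the optimal probability cannot be approximated, and both probability-one questions are undecidable [10]–[12].

In this paper, we answer these questions for discrete-time systems with finite input and output sets and finite-state filters (Assumption 1). We do not require that the state can be reconstructed under attack, so the filters may disagree forever. Our contributions are as follows.

- We compute the optimal satisfaction probability to any precision, together with a near-optimal policy (Theorem 1). The optimum is over all randomized, history-dependent policies. This settles the problem of [1] in our model whenever $1-\epsilon$ is not exactly the optimum.
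- We decide whether probability one can be attained, and whether it can be approached. Both problems are 2EXPTIME-complete, as they are without attacks (Theorem 2).
- We characterize the output sets that an adversary can repeat forever without revealing the fault pattern (Lemmas 2–4).
- For computable Lipschitz filters on a cube, with finite input and output sets, we compute a policy that nearly matches the optimum of an arbitrarily slightly perturbed system (Corollary 1).

Section II discusses related work. Section III gives the model and the problem. Section IV develops the solution. Section V presents two case studies, and Section VI concludes.

## II. Related Work

Secure estimation asks when the state can be recovered despite attacked sensors [4]. Safety without unique recovery is studied for linear systems in [7]. Fault-tolerant barrier functions were introduced in [5] and extended to temporal logic in [1]. The almost-sure theorem for stochastic zeroing barrier functions invoked in [1] was later shown to be invalid [6], and we do not use it. For finite models, [8] searches over finite-state controllers, and [9] treats almost-sure reachability under reactive sensor attacks.

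The closest results concern special cases of the attack model in Section III-B.

- In multiple-environment Markov decision processes (MDPs), the environment is hidden but no adversary acts during the run. The probability-one problems are decidable and the value is approximable [13], [14]. Reachability values are also approximable for posterior-deterministic partially observable MDPs [15].
- Robust MDPs with polytopic uncertainty have an adversary but no hidden pattern [16], [17].
- In stochastic games with several reachability objectives, all objectives share one transition law, and the Pareto frontier is approximable [19].

Sensor attacks combine these features. The adversary knows the hidden pattern and controls, through unobserved moves, how much the outputs reveal about it.

Several of our tools have precedents. Lemmas 2–4 extend the dichotomy between distinguishing and non-distinguishing components in [13]. They use convex separation of hypotheses [22], square-summable perturbations [23], and probabilities of different orders [24]. Lemma 6 follows Zielonka's recursion [20]. Set-valued value iteration appears in [18], and the correction of outer bounds by the exits of a component appears in [19]. The quadratic perturbation in Lemma 9 follows an idea of Mertens and Zamir [21]. Corollary 1 is a robust completeness statement in the sense of [25].

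## III. Preliminaries and Problem Formulation

### A. System Model

**Notations.** We write $\Delta(Y)$ for the probability vectors on $Y$, $\mathbf 1$ for the all-ones vector, and $x\wedge x'$ for the coordinatewise minimum. The vector $x_{-j}$ omits coordinate $j$. The norm $\|\cdot\|$ is Euclidean, $\operatorname{cone}$ denotes nonnegative combinations, and $\mathrm{KL}$ denotes relative entropy.

At step $t$, the controller chooses $u_t\in U$ and then receives $y_t\in Y=Y_1\times\cdots\times Y_q$ from $q$ sensors. The fault patterns are sets $r_i\subseteq\{1,\dots,q\}$, indexed by $I=\{1,\dots,m\}$. One pattern is active for all time, and the controller does not know which.

Let $y^{(i)}$ denote the entries of $y$ outside $r_i$. Filter $i$ starts at a given belief in a set $\mathbb B_i$ and evolves by
$$b_{t+1,i}=F_i\big(b_{t,i},u_t,y_t^{(i)}\big).$$

**Assumption 1.** The sets $U$, $Y$, and $\mathbb B_i$ are finite. When pattern $i$ is active, the law of $y_t^{(i)}$, given $u_t$ and all earlier information of the controller and the adversary, is a known rational distribution $p_i(\cdot\mid b_{t,i},u_t)$.

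The adversary knows the policy. It observes the past, $u_t$, and $y_t^{(i)}$, and then chooses the entries in $r_i$ arbitrarily.

For example, Assumption 1 holds for a finite stochastic plant with rational probabilities whose next state is determined by its current state, the input, and the intact readings. The active belief is then the true state. An unknown initial state is handled by listing each pattern once for every possible initial state.

### B. Temporal Logic and the Attack Model

As in GDTL, the task $\varphi$ is a linear temporal logic formula over predicates on beliefs. It must hold for the filter of the active pattern. It has a deterministic parity automaton with $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ priorities [26].

We run one copy of this automaton on each filter. The joint state $s$ ranges over a finite set $S$, starts at $s_0$, and is known to the controller. We call $e=(s,u)$ a *pair* and $(e,y)$ a *transition*. The construction gives:

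- a successor state $\delta(e,y)$ for every transition;
- a nonempty rational polytope $\mathcal P_i(e)\subseteq\Delta(Y)$, consisting of the laws whose marginal outside $r_i$ is $p_i(\cdot\mid b_i,u)$;
- priorities $c_i:S\to\{0,\dots,d\}$, with $d\ge1$. The objective $\Phi_i$ is that the largest value of $c_i$ seen infinitely often is even.

We call any such finite data, with arbitrary nonempty rational polytopes, an *attack model*. An output is *impossible for $i$* at $e$ if every law in $\mathcal P_i(e)$ gives it probability zero. By adding $m$ bits to the state, we may assume:

**(R)** If $y$ is impossible for $i$ at $e$, then $c_i=0$ at $\delta(e,y)$ and at all states reachable from it.

### C. Problem Formulation

A *history* is a finite path of transitions, and a *play* is an infinite one. A policy $\mu$ assigns a law on $U$ to every history. An *$i$-attack* $\tau$ assigns a law in $\mathcal P_i(e)$ to every history and input, where $e$ is the current pair. Private memory and private randomness add nothing for either side, since one can condition on the history. Define
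$$\rho_i(\mu,s)=\sup_{i\text{-attacks }\tau}\mathbb P_s^{\mu,\tau}(\neg\Phi_i),\qquad V^*=1-\inf_\mu\max_{i\in I}\rho_i(\mu,s_0).$$
We call $\rho_i$ the *risk* under pattern $i$.

**Problem 1.** Given a rational $\epsilon\in[0,1)$, construct a policy with $\rho_i(\mu,s_0)\le\epsilon$ for all $i$, or report that none exists.

## IV. Solution Approach

We first determine which recurrent behaviors can hide the fault pattern. This leads to a game on a finite graph. We use the game to bound the achievable risks from both sides and show that the bounds meet. We then treat probability one.

### A. Stealthy Sets, Monitors, and Attacks

**Definition 1 (Stealthy set).** Let $J\subseteq I$. A set $Z\subseteq Y$ is *$J$-stealthy at $e$* if there are a chain $\emptyset=Z_0\subsetneq\cdots\subsetneq Z_k=Z$ and vectors $w_i^l\in\operatorname{cone}\mathcal P_i(e)$, for $i\in J$ and $1\le l\le k$, such that:

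1. $w_i^l$ vanishes outside $Z_l$;
2. on the *layer* $Z_l\setminus Z_{l-1}$, it is positive and does not depend on $i$.

Every set is $\emptyset$-stealthy, and a $J$-stealthy set is $J'$-stealthy for $J'\subseteq J$. The first layer is the support of a law common to all patterns in $J$. The vectors of a later layer may disagree on earlier layers.

**Lemma 1.** *Let $J\ne\emptyset$. For $i\in J$, let $\mathcal V_i\subseteq\Delta(Y)$ be a finite set of rational vectors. Let $Z,T\subseteq Y$ be disjoint. Then one of the following holds.*

*(i) There are $w_i\in\operatorname{cone}\mathcal V_i$, supported in $Z\cup T$, whose restrictions to $T$ all equal one probability vector $w$.*

*(ii) There are $f_i:Y\to\mathbb Q$ that vanish on $Z$, with $\sum_{i\in J}f_i\ge1$ on $T$ and $\langle p,f_i\rangle\le0$ for all $p\in\mathcal V_i$.*

*Proof.* If $T=\emptyset$, take $f_i=0$. Otherwise, let $C_i$ be the cone generated by the restrictions to $T$ of those members of $\mathcal V_i$ that are supported in $Z\cup T$. If (i) fails, then $\prod_iC_i$ is disjoint from $\{(w,\dots,w):w\in\Delta(T)\}$. Separating these rational polyhedra gives rational $f_i$ on $T$ that are nonpositive on $C_i$ and satisfy $\sum_if_i\ge1$. Extend $f_i$ by zero on $Z$ and by a sufficiently negative constant outside $Z\cup T$. ∎

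If $Z$ is $J$-stealthy and (i) holds with $\mathcal V_i\subseteq\mathcal P_i(e)$, then $Z\cup\operatorname{supp}w$ is $J$-stealthy, with one more layer.

**Lemma 2.** *Every $Z\subseteq Y$ has a largest $J$-stealthy subset $Z^*$, computable by at most $|Y|$ linear programs. In particular, unions of $J$-stealthy sets are $J$-stealthy.*

*Proof.* Assume $J\neq\emptyset$, and let $\mathcal V_i$ be the vertex set of $\mathcal P_i(e)$. Start with $Z^*=\emptyset$. While (i) holds for $(Z^*,Z\setminus Z^*)$, add the resulting layer. Suppose a stealthy subset of $Z$ were not contained in the final $Z^*$. The vectors of its first layer not contained in $Z^*$ would, after scaling, satisfy (i). This is a contradiction. ∎

For a play, let $\mathrm{Inf}$ be the set of transitions that occur infinitely often, and let $\mathrm{Inf}(e)=\{y:(e,y)\in\mathrm{Inf}\}$. The play is *$J$-stealthy* if every $\mathrm{Inf}(e)$ is $J$-stealthy at $e$.

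**Lemma 3 (Monitors).** *There are computable positive functions $M_i$ of the history, initially equal to one, with the following properties.*

*(a) Under every policy and $i$-attack, $\mathbb P(\sup_tM_i\ge1/\epsilon)\le\epsilon$ for all $\epsilon>0$.*

*(b) If $M_i$ is bounded along a play for every $i\in J$, then the play is $J$-stealthy.*

*Proof.* Consider a triple $(e,J,Z)$ for which $Z$ is not $J$-stealthy at $e$. Lemma 1(ii) holds for $(Z^*,Z\setminus Z^*)$ and the vertex sets. For a small rational $\theta>0$, the functions $\beta_i=1+\theta f_i$ are positive. Their product over $J$ equals one on $Z^*$ and exceeds one on $Z\setminus Z^*$.

For $i\in J$, let $M_i^{e,J,Z}$ be the product of $\beta_i(y_t)$ over the past visits to $e$. It is a supermartingale under every $i$-attack, since $\langle p,\beta_i\rangle\le1$ on $\mathcal P_i(e)$. Let $M_i$ be the average of all these processes and the constant one. Ville's inequality gives (a).

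If $\mathrm{Inf}(e)=Z$ for such a triple, then $\prod_{i\in J}M_i^{e,J,Z}\to\infty$, because outputs outside $Z$ occur at $e$ only finitely often. This proves (b). ∎

**Lemma 4 (Attacks).** *Let $\eta>0$. For every triple $(e,J,Z)$ with $J,Z$ nonempty and $Z$ $J$-stealthy at $e$, there are laws $p_{i,n}\in\mathcal P_i(e)$ with support $Z$, for $i\in J$ and $n\ge1$, such that*
$$\sum_n\min_{i\in J,\,y\in Z}p_{i,n}(y)=\infty\ \text{ for each triple},\qquad \sum_{(e,J,Z)}\sum_n\max_{i,j\in J}\mathrm{KL}(p_{i,n}\Vert p_{j,n})\le\eta^2 .$$

*Proof.* Put $a_l=1-3^{1-l}$, and let $p_{i,n}$ be the normalization of $\sum_{l=1}^kn^{-a_l}w_i^l$. The normalizing constant is $\sigma+O(n^{-a_2})$, where $\sigma>0$ does not depend on $i$. Since $a_l+a_2\ge a_{l+1}$, every $y$ in layer $l$ satisfies
$$p_{i,n}(y)=n^{-a_l}w_i^l(y)/\sigma+O(n^{-a_{l+1}}).$$
The leading term is positive and independent of $i$. The first series diverges because $a_k<1$. Since $2a_{l+1}-a_l=1+3^{-l}$,
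$$\mathrm{KL}(p_{i,n}\Vert p_{j,n})\le\sum_{y\in Z}\frac{(p_{i,n}(y)-p_{j,n}(y))^2}{p_{j,n}(y)}=O\big(n^{-1-3^{-k}}\big).$$
Dropping enough initial terms of each sequence gives the second bound. ∎

Fix a policy and a rule that, given the history and input, selects such a $(J,Z)$ at the current pair or stops the play. To *play it as $i\in J$* is to use $p_{i,n}$ at the $n$th selection of $(e,J,Z)$. We also allow $J=\emptyset$, with the uniform law on $Z$. Lemma 4 has two consequences.

**(F1)** Changing the indices $i$ changes the law of the play by at most $\eta^2$ in relative entropy, by the chain rule. The resulting laws therefore have the same null sets. By Pinsker's inequality, they are within $\eta$ in total variation.

**(F2)** Suppose that at each selection one member of $Z$ is designated, as a function of the history and input. Almost surely, every triple selected infinitely often produces its designated output infinitely often. This is the conditional Borel–Cantelli lemma.

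### B. Won and Lost Arenas

Fix $K\subseteq J\subseteq I$ with $J\ne\emptyset$. Here $J$ contains the patterns under consideration, and $K$ contains those whose monitors are assumed to stay bounded.

For a set $G$ of transitions, let $G(e)=\{y:(e,y)\in G\}$. The *pairs* of $G$ are those with $G(e)\ne\emptyset$, and its *states* are the states of these pairs.

**Definition 2 (Arena).** A set $G$ is a *$K$-arena* if its transitions lead to its states and every $G(e)$ is $K$-stealthy at $e$. A $K$-arena $H\subseteq G$ is:

- a *controller restriction* if $H(e)=G(e)$ for every pair of $H$;
- an *adversary restriction* if every pair of $G$ at a state of $H$ is a pair of $H$.

Both relations are transitive, and each kind of restriction is closed under unions. The largest restrictions used below therefore exist. They are computed in polynomial time by repeated deletion, using Lemma 2.

A *run* is a play together with a set of *alarms* from $J$ at each step. Let $J_\infty$ be the members of $J$ with finitely many alarms. The run is *$K$-admissible* if $K\subseteq J_\infty$ and the play is $J_\infty$-stealthy. It is *good* if $\Phi_i$ holds for every $i\in J_\infty$.

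**Definition 3 (Won and lost).** A $K$-arena $G$ is *won* if some deterministic finite-memory strategy, reading outputs and alarms and choosing pairs of $G$, makes every $K$-admissible run within $G$ good, from every state of $G$.

It is *lost* if each of its pairs can be assigned a set $K\subseteq J_e\subseteq J$ and a nonempty $J_e$-stealthy set $Z_e\subseteq G(e)$ so that every fair play has a victim. A play is *fair* if $\mathrm{Inf}\subseteq G$ and $\mathrm{Inf}(e)=Z_e$ for all pairs of $\mathrm{Inf}$. A *victim* is an index $i$ such that $\Phi_i$ fails and $i\in J_e$ for all pairs of $\mathrm{Inf}$.

The empty arena is both won and lost. A controller restriction of a lost arena is lost.

**Lemma 5.** *Let $G$ be a $K$-arena.*

*(a) Let $T\subseteq S$ and $K\subseteq K'\subseteq J$. Let $G'$ be the largest adversary restriction that is a $K'$-arena and avoids $T$. If $G'$ is won for $K'$, then some finite-memory strategy in $G$ makes good every $K'$-admissible run within $G$ that visits $T$ finitely often.*

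*(b) Let $E$ be a set of pairs, and let $G'$ be the largest controller restriction with all pairs in $E$. If $G'$ is lost, extend its assignment by $(J_e,Z_e)=(K,G(e))$ on the other pairs of $G$. Then every fair play whose recurrent pairs lie in $E$ has a victim.*

*Proof.* (a) At states of $G'$, follow its strategy, restarting after each transition outside $G'$. At every other state, cycle through the pairs of $G$. For a run as in the statement, $G'\cup\mathrm{Inf}$ is an adversary restriction, is a $K'$-arena, and avoids $T$. Hence $\mathrm{Inf}\subseteq G'$. After the last restart the run follows the strategy of $G'$ within $G'$, so it is good.

(b) The set $G'\cup\mathrm{Inf}$ is a controller restriction with all pairs in $E$. Hence $\mathrm{Inf}\subseteq G'$, and the play is fair for $G'$. ∎

**Lemma 6.** *For every $K$-arena $G$, exactly one alternative holds in each of the following statements.*

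*(A) $G$ is won, or it has a nonempty lost adversary restriction.*

*(B) $G$ is lost, or it has a nonempty won controller restriction.*

*The alternatives and restrictions can be found with $(m|S|+1)^{O(md)}$ polynomial-time operations.*

*Proof.* Suppose a won arena had a nonempty lost adversary restriction. Start there, follow the winning strategy, cycle through $Z_e$ at each pair, and raise the alarms $J\setminus J_e$. The run is admissible and has a victim in $J_\infty$, which is a contradiction. Thus the alternatives in (A) exclude each other. So do those in (B), since being lost passes to controller restrictions.

For existence, assume $G\ne\emptyset$. We use induction on $n+\ell$, where $n$ is the number of states of $G$ and $\ell=|J\setminus K|+\sum_{i\in J}\max_Gc_i$. For $i\in K$, let $T_i$ be the states of $G$ where $c_i$ is largest. We first prove one of the two statements.

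*Case I: $\max_Gc_i$ is odd for some $i\in K$.* Let $G'$ be the largest controller restriction avoiding $T_i$. If $G'$ has a nonempty won controller restriction, so does $G$. Otherwise $G'$ is lost by induction, and we use the assignment of Lemma 5(b). A fair play that visits $T_i$ infinitely often has victim $i$. Every other fair play has a victim by that lemma. This proves (B).

*Case II: $\max_Gc_i$ is even for all $i\in K$.* For $i\in J\setminus K$, put $T_i=\emptyset$. For each $i\in J$, let $G_i$ be the largest adversary restriction that is a $(K\cup\{i\})$-arena and avoids $T_i$. Apply (A) to it by induction. A nonempty lost adversary restriction of $G_i$ is also one of $G$. Otherwise all $G_i$ are won.

In that event, cycle through phases $i\in J$, using in phase $i$ the strategy of Lemma 5(a) for $G_i$. The phase ends at the next visit to $T_i$ if $i\in K$, and at the next alarm for $i$ otherwise. Consider a $K$-admissible run within $G$. If some phase lasts forever, the run is good by Lemma 5(a). If not, then $J_\infty=K$, and each $i\in K$ sees its largest priority infinitely often. This proves (A).

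Each statement now implies the other. Suppose (A) holds. If $G$ is won, (B) is immediate. Otherwise let $H$ be a nonempty lost adversary restriction, and apply (B) to the largest controller restriction $G'$ avoiding the states of $H$. A won controller restriction of $G'$ is one of $G$. If $G'$ is lost, use the assignment of $H$ on $H$ and that of Lemma 5(b) elsewhere. A fair play eventually stays in $H$ or eventually avoids its states. Hence $G$ is lost.

Suppose (B) holds. If $G$ is lost, (A) is immediate. Otherwise let $H$ be a nonempty won controller restriction, and apply (A) to the largest adversary restriction $G'$ avoiding the states of $H$. A lost adversary restriction of $G'$ is one of $G$. If $G'$ is won, use Lemma 5(a) until $H$ is reached, and then use the strategy of $H$. Hence $G$ is won.

The number of calls satisfies $N(n,\ell)\le mN(n,\ell-1)+N(n-1,\ell)+1$, and $\ell\le m(d+1)$. This gives the stated bound. ∎

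### C. Achievable Risks

In this subsection and the next, "won" and "lost" refer to $J$-arenas with $K=J$.

Let $R_J(s)$ be the closure of the set of $x\in[0,1]^J$ for which some policy satisfies $\rho_i(\mu,s)\le x_i$ for all $i\in J$. It is nonempty, compact, and upward closed in the cube. It is convex because policies can be mixed.

Let $X=(X_J(s))$ be any family of sets with these four properties. For $J\ne\emptyset$ and $Z\subseteq Y$, let $X_J(e,Z)$ consist of the $x\in[0,1]^J$ for which there are vectors $x^y$ with
$$x^y=x\ \ (y\in Z),\qquad x^y\in X_J(\delta(e,y))\ \ (y\notin Z),$$
$$\sum_yp(y)\,x_i^y\le x_i\qquad\text{for all }i\in J,\ p\in\mathcal P_i(e).\tag{1}$$
We write $X_J(e)=X_J(e,\emptyset)$. It suffices to check (1) at the vertices. By Jensen's inequality, (1) is preserved when a concave nondecreasing function is applied to all coordinates. We also define
$$X_J^+(s)=\{x\in[0,1]^J: x_{-j}\in X_{J\setminus j}(s)\text{ for all }j\in J\},$$
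$$X_J^-(s)=\{x\in[0,1]^J: x_j=1\text{ and }x_{-j}\in X_{J\setminus j}(s)\text{ for some }j\in J\}.$$

An *exit* of an arena is a pair at one of its states that is not one of its pairs. Let $\operatorname{co}$ denote the upward closure, in the cube, of the convex hull. For nonempty $J$-arenas $H$ and $G$, put
$$X_J[H]=\bigcap_{\text{pairs }e=(s,u)\text{ of }H}\big(X_J(e,H(e))\cap X_J^+(s)\big),$$
$$X_J\langle G\rangle=\operatorname{co}\Big(\bigcup_{\text{exits }e\text{ of }G}X_J(e)\ \cup\bigcup_{\text{states }s\text{ of }G}X_J^-(s)\ \cup\ \bigcup_HX_J[H]\Big).\tag{2}$$
In (2), $H$ ranges over the nonempty won controller restrictions of $G$. The three terms correspond to leaving $G$, giving up a pattern, and staying with a constant risk vector.

**Lemma 7.** *We have $R_J^-(s)\subseteq R_J(s)\subseteq R_J^+(s)$ and $R_J(s)=\operatorname{co}\bigcup_uR_J((s,u))$. If $s$ is a state of a won $J$-arena $H$, then $R_J[H]\subseteq R_J(s)$.*

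*Proof.* The first two inclusions follow from the definitions. For a policy $\mu$, let $\rho(h)$ and $\rho(h,u)$ be the risk vectors of its continuation after history $h$, and after $h$ and input $u$. Then
$$\rho(h)=\sum_u\mu(u\mid h)\rho(h,u),\qquad \rho_i(h,u)=\max_{p\in\mathcal P_i(e)}\sum_yp(y)\rho_i(huy).\tag{3}$$
Continuations can be chosen independently, so (3) gives the equality.

Let $x\in R_J[H]$ and $\alpha\in(0,1)$. For each pair of $H$, fix vectors $x^y$ as in (1). Follow the strategy of $H$, with no alarms, until one of two events occurs.

1. An output $y\notin H(e)$ occurs. Then switch to a policy with risks at most $x^y+\alpha\mathbf 1$.
2. The output is in $H(e)$, and $M_j\ge1/\alpha$ for some $j\in J$. Then switch to a policy with risks at most $x_{-j}+\alpha\mathbf 1$ on $J\setminus j$.

If no switch occurs, the play is $J$-stealthy by Lemma 3(b), so $\Phi_i$ holds for all $i\in J$. Under an $i$-attack, the second switch occurs with $j=i$ with probability at most $\alpha$. The process that starts at $x_i$, and changes to $x_i^y$ only at a switch of the first kind, is a supermartingale by (1). Hence the risk is at most $x_i+2\alpha$. ∎

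**Lemma 8.** *If $s$ is a state of a $J$-arena $G$, then $R_J(s)\subseteq R_J\langle G\rangle$.*

*Proof.* Write $C=R_J\langle G\rangle$. Fix a policy $\mu$ and $\alpha,\eta>0$. For each pair $e=(s',u)$ of $G$, let $N(e)=R_J(e,G(e))\cap R_J^+(s')$.

*Step 1: Choosing stealthy sets.* For a nonempty won controller restriction $H$, the sets $N(e)$ over the pairs of $H$ intersect in $R_J[H]\subseteq C$. By compactness, there is $\beta\in(0,\alpha)$ such that, for every such $H$, a point of the cube within $\beta$ of all these sets is within $\alpha$ of $C$.

Let $a$ be a point of the cube with $\operatorname{dist}(a,C)>\alpha$. Let $G^a$ be the largest controller restriction whose pairs satisfy $\operatorname{dist}(a,N(e))\le\beta$. It has no nonempty won controller restriction, so it is lost by Lemma 6. Let $Z_e^a$ be the extended assignment of Lemma 5(b). For all other points $a$, put $Z_e^a=G(e)$.

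*Step 2: The attack.* Let $(\xi_k)$ be the sequence $\rho(h_0),\rho(h_0,u_0),\rho(h_1),\dots$, stopped at the first exit of $G$. Keep an anchor $a$, initially $\xi_0$, and reset it to $\xi_k$ whenever $\|\xi_k-a\|>\beta$. At a pair $e$ of $G$, select $(J,Z_e^a)$. Let $\mathbb P_i$ be the law of the stopped play when all selections are played as $i$.

By (3), coordinate $i$ of $\xi_k$ is a bounded supermartingale under $\mathbb P_i$. By (F1), the laws have the same null sets, so the whole vector converges almost surely to some $\xi$.

The risk $\rho_i(h_t)$ is at least the conditional $\mathbb P_i$-probability of never stopping and violating $\Phi_i$. By Lévy's zero–one law, coordinate $i$ of $\xi$ equals one almost surely on that event.

*Step 3: Almost surely, $\operatorname{dist}(\xi,C)\le2\alpha$.* If the play stops at an exit $e$, then $\xi\in R_J(e)\subseteq C$. Otherwise, convergence makes the anchor eventually constant, with $\|\xi-a\|\le\beta$. We may assume $\operatorname{dist}(a,C)>\alpha$. By (F2), the play is fair for the sets $Z_e^a$. Also $\xi\in R_J(s')\subseteq R_J^+(s')$ at every recurrent state $s'$.

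Let $e$ be a recurrent pair outside $G^a$, so that $Z_e^a=G(e)$. In (F2), designate a member of the selected set that maximizes $\|\rho(huy)-\rho(h,u)\|$. It occurs at infinitely many visits to $e$. Since $(\xi_k)$ converges, the maximum tends to zero along those visits. Thus $\rho(huy)\to\xi$ along them for *all* $y\in G(e)$.

Pass to a subsequence on which the remaining vectors $\rho(huy)$ also converge. Then (3) gives $\xi\in N(e)$. Hence every recurrent pair satisfies $\operatorname{dist}(a,N(e))\le\beta$. By Lemma 5(b), the play has a victim. The corresponding coordinate of $\xi$ is one, so $\xi\in R_J^-(s')\subseteq C$.

*Step 4: Taking expectations.* Fix $j\in J$. By convexity, $\mathbb E_j\xi$ is within $2\alpha$ of $C$. By (F1) and the supermartingale property, its coordinate $i$ is at most $\rho_i(\mu,s)+\eta$. Let $\alpha,\eta\to0$. Since $C$ is compact and upward closed, it contains the risk vector of $\mu$, and hence all of $R_J(s)$. ∎

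### D. Computing the Optimal Probability

**Algorithm 1.** Start with $A_J^0(s)=\{\mathbf 1\}$ and $\Omega_J^0(s)=[0,1]^J$. Given $A=A^n$ and $\Omega=\Omega^n$, compute for all $s$ and all nonempty $J$
$$A_J^{n+1}(s)=\operatorname{co}\Big(A_J(s)\cup A_J^-(s)\cup\bigcup_uA_J((s,u))\cup\bigcup_HA_J[H]\Big),\tag{4}$$
$$\Omega_J^{n+1}(s)=\Omega_J(s)\cap\Omega_J^+(s)\cap\operatorname{co}\Big(\bigcup_u\Omega_J((s,u))\Big)\cap\bigcap_G\Omega_J\langle G\rangle.\tag{5}$$
Here $G$ ranges over the $J$-arenas having $s$ as a state, and $H$ over the won ones.

All iterates are computable rational polytopes. The operations are monotone, so Lemmas 7 and 8 give $A^n\subseteq R\subseteq\Omega^n$.

**Lemma 9.** *Both $A_J^n(s)$ and $\Omega_J^n(s)$ converge to $R_J(s)$ in Hausdorff distance.*

*Proof.* Let $A$ be the closure of $\bigcup_nA^n$, and let $\Omega=\bigcap_n\Omega^n$. It suffices to show $A=\Omega$.

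*Step 1: The limits are fixed points.* The operations in (5) commute with decreasing intersections, by compactness and Carathéodory's theorem. Thus $\Omega$ is a fixed point of (5).

For $\alpha>0$ and large $n$, the map $x\mapsto(x+\alpha\mathbf 1)\wedge\mathbf 1$ sends every $A_J(s)$ into $A_J^n(s)$. It preserves (1), so it sends each set in the union in (4) into the corresponding set for $A^n$, and hence into $A_J(s)$. Letting $\alpha\to0$ shows that $A$ is a fixed point of (4).

*Step 2: A largest gap.* We use induction on $|J|$, the case $J=\emptyset$ being trivial. By induction, $A_J^\pm=\Omega_J^\pm$. We drop the subscript $J$. For $\nu\in\Delta(J)$, put
$$a(s,\nu)=\min_{x\in A(s)}\langle\nu,x\rangle,\qquad\omega(s,\nu)=\min_{x\in\Omega(s)}\langle\nu,x\rangle.$$
These agree if some $\nu_j=0$. Indeed, replacing coordinate $j$ of a point of $\Omega(s)\subseteq\Omega^+(s)$ by one gives a point of $A^-(s)\subseteq A(s)$.

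Suppose $A\ne\Omega$. Then $a>\omega$ somewhere, by separation. For small $\eta>0$, the continuous function
$$g(s,\nu)=a(s,\nu)-\omega(s,\nu)-\eta\,(1-\|\nu\|^2)$$
has a positive maximum $\gamma$. Let $\lambda$ be the second component of a maximizer. All its coordinates are positive. Put
$$D=\{s:g(s,\lambda)=\gamma\},\qquad z_i=\gamma+\eta\,(1-2\lambda_i+\|\lambda\|^2)\ge\gamma.$$
For $x\in\Omega(s)$, direct expansion gives
$$\langle\nu,x+z\rangle-a(s,\nu)=\big[\langle\nu,x\rangle-\omega(s,\nu)\big]+\big[\gamma-g(s,\nu)\big]+\eta\|\nu-\lambda\|^2.\tag{6}$$
All three terms are nonnegative.

Define the *margin* of $v\in\mathbb R^J$ at $s$ as $\min_\nu[\langle\nu,v\rangle-a(s,\nu)]$. If it is nonnegative, then $v\wedge\mathbf 1\in A(s)$. Call $(s,x)$ *tight* if $s\in D$ and $\langle\lambda,x\rangle=\omega(s,\lambda)$. For $x\in\Omega(s)$, equation (6) shows the following.

- If $(s,x)$ is not tight, then $x+z$ has positive margin.
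- If $\langle\lambda,k\rangle>0$, then $x+z+\theta k$ has positive margin for all small $\theta>0$. Near $\lambda$ the added term is positive, and away from $\lambda$ the last term of (6) dominates it.

Let $\bar\omega=\max_{s\in D}\omega(s,\lambda)$, and let $D'\subseteq D$ be the states attaining it. Then
$$a(s,\lambda)=\bar\omega+\langle\lambda,z\rangle\qquad(s\in D').\tag{7}$$
Let $E$ consist of the pairs $e$ at states of $D'$ for which some $x\in\Omega(e)$ has $\langle\lambda,x\rangle\le\bar\omega$. By (5), every state of $D'$ has such a pair. For $e\in E$, let $G(e)$ be the largest $J$-stealthy subset of $\{y:\delta(e,y)\in D'\}$. For the other pairs, let $G(e)=\emptyset$.

*Step 3: A strict improvement.* We claim that if $e\in E$, $x\in\Omega(e,G(e))$, and $\langle\lambda,x\rangle=\bar\omega$, then
$$x^{(\kappa)}:=(x+z-\kappa\mathbf 1)\wedge\mathbf 1\in A(e,G(e))\quad\text{for all small }\kappa\in(0,\gamma).\tag{8}$$
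Take vectors $x^y$ as in (1). Let $T$ consist of the $y\notin G(e)$ for which $(\delta(e,y),x^y)$ is tight. Let $\mathcal V_i$ be the vertices of $\mathcal P_i(e)$ at which (1) is an equality. Apply Lemma 1 to $(G(e),T)$.

Suppose (i) holds. Then $\sum_yw_i(y)(x_i^y-x_i)=0$ for each $i$. The terms in $G(e)$ vanish, so $\sum_{y\in T}w(y)x^y=x$. By tightness,
$$\sum_{y\in T}w(y)\,\omega(\delta(e,y),\lambda)=\bar\omega.$$
These successors lie in $D$, so those with $w(y)>0$ lie in $D'$. Then $G(e)\cup\operatorname{supp}w$ is a larger stealthy set leading into $D'$. This contradicts the choice of $G(e)$.

Hence (ii) holds. Put $v_i^y=x_i^y+z_i+\theta f_i(y)/\lambda_i$. For small $\theta>0$, these vectors satisfy (1) with right side $x+z$. This follows from (ii) at the vertices in $\mathcal V_i$, and from strict inequality at the others.

For $y\in G(e)$, we have $v^y=x+z$. For $y\in T$, the vector $v^y$ has positive margin at $\delta(e,y)$, because $\sum_if_i(y)\ge1$. For the remaining $y$, it has positive margin by continuity. Applying $t\mapsto\min(t-\kappa,1)$ to all coordinates proves (8).

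*Step 4: Contradiction.* By (7), no such $x^{(\kappa)}$ belongs to $A(s)$ for $s\in D'$. The sets $\Omega(e)$ and $\Omega[H]$ are convex and contain $\mathbf 1$. So if one contains a point with $\langle\lambda,x\rangle\le\bar\omega$, it contains a point with equality.

If $G(e)=\emptyset$ for some $e=(s,u)\in E$, then (8) gives $x^{(\kappa)}\in A(e)\subseteq A(s)$, which is impossible. Therefore $G$ is a $J$-arena with states $D'$ and pairs $E$.

By (5), one of the sets generating $\Omega\langle G\rangle$ contains a point $x$ with $\langle\lambda,x\rangle\le\bar\omega$. It is not the set of an exit, by the definition of $E$. It is not $\Omega^-(s)=A^-(s)\subseteq A(s)$, by (7). Hence $x\in\Omega[H]$ for a nonempty won controller restriction $H$, and we may assume $\langle\lambda,x\rangle=\bar\omega$.

For small $\kappa$, (8) gives $x^{(\kappa)}\in A(e,H(e))$ for every pair of $H$. Since $x^{(\kappa)}\ge x$, it also lies in $\Omega^+(s)=A^+(s)$ for every state of $H$. Thus $x^{(\kappa)}\in A[H]\subseteq A(s)$ at those states. They belong to $D'$, which is a contradiction. ∎

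**Theorem 1.** *For every attack model, and in particular under Assumption 1, and for every rational $\alpha>0$, one can compute a rational $v$ with $v\le V^*\le v+\alpha$. One can also compute a policy that satisfies the task with probability at least $v$ under every fault pattern and attack. The policy uses only the joint state, finite memory, a bounded number of random choices, and the monitors of Lemma 3.*

*Proof.* For a family $X$, let $v(X)=1-\min\{t:t\mathbf 1\in X_I(s_0)\}$. By Lemma 9, $v(A^n)\uparrow V^*$ and $v(\Omega^n)\downarrow V^*$. Run Algorithm 1 until they differ by at most $\alpha/2$, and put $v=v(A^n)-\alpha/2$.

A rational point of $A_J^n(s)$ dominates a rational convex combination of rational points from the sets in (4). Choose one of these points at random. Then, according to its set, pass to $A^{n-1}$ directly, drop a pattern, apply one input, or use the switching policy of Lemma 7 with fresh monitors. Every continuation refers to a rational point of $A^{n-1}$, and any policy achieves the point of $A^0$. The recursion has depth $n$, so the thresholds can be chosen to make the total added risk at most $\alpha/2$. ∎

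Running the algorithm with decreasing $\alpha$ solves Problem 1 whenever $1-\epsilon\ne V^*$.

### E. Satisfaction with Probability One

Let $G_{\rm all}$ be the $\emptyset$-arena of all transitions. Fix $K\subseteq J$ and $W\subseteq S$.

**Algorithm 2: $\mathrm{Prune}(J,K,W)$.**

1. Let $G$ be the largest controller restriction of $G_{\rm all}$ with states in $W$.
2. Apply Lemma 6(A) to the largest adversary restriction of $G$ that is a $K$-arena. If it is won, return the states of $G$.
3. Otherwise, obtain a nonempty lost adversary restriction $H$. Replace $G$ by its largest controller restriction avoiding the states of $H$, and return to step 2.

By Lemma 5(a), the final $G$ has a strategy that never leaves it and makes every $K$-admissible run good.

Call a controller restriction $C$ of $G_{\rm all}$ *clean* if none of its nonempty adversary restrictions is a lost $K$-arena. A clean $C$ with states in $W$ survives every round. Indeed, if $C\subseteq G$ shared a state with $H$, then $H\cap C$ would be a nonempty adversary restriction of $C$. It would also be a controller restriction of $H$, and hence lost.

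**Theorem 2.** *For every attack model:*

*(a) Some policy has zero risk under every pattern if and only if $s_0\in\mathrm{Prune}(I,\emptyset,S)$.*

*(b) Let $W_\emptyset=S$ and $W_J=\mathrm{Prune}\big(J,J,\bigcap_{j\in J}W_{J\setminus j}\big)$. Then $V^*=1$ if and only if $s_0\in W_I$.*

*Deterministic policies suffice in both cases. For explicitly given systems satisfying Assumption 1 and linear temporal logic tasks, both decision problems are 2EXPTIME-complete.*

*Proof.* (a) Suppose $s_0$ is returned. Follow the resulting strategy, and raise an alarm for $i$ whenever the integer part of the running maximum of $M_i$ increases. Then $J_\infty$ is the set of patterns with bounded monitors. By Lemma 3(b), every run is admissible and hence good. By Lemma 3(a), the active pattern belongs to $J_\infty$ almost surely.

Conversely, let $\mu$ have zero risk. Consider the histories from $s_0$ with arbitrary outputs and with inputs of positive probability under $\mu$. Their transitions form a controller restriction $C$ of $G_{\rm all}$. It suffices to show that $C$ is clean.

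If it is not, choose such a history $h$ ending in a lost adversary restriction $H$. After $h$, select the assignment $(J_e,Z_e)$ of $H$, so that the play stays in $H$. Let $Q_i$ be the law obtained by playing as $i$ whenever $i\in J_e$, and with any permitted choice otherwise. These laws have the same null sets by (F1), and the play is almost surely fair by (F2). Thus some $i$ is a victim with positive $Q_i$-probability.

There is then a finite extension $h'$ of $h$ such that, with positive $Q_i$-probability, the play extends $h'$, violates $\Phi_i$, and has $i\in J_e$ at every later pair. By (R), no output of $h'$ is impossible for $i$. Take an $i$-attack that gives $h'$ positive probability and afterwards agrees with $Q_i$ wherever $i\in J_e$. It violates $\Phi_i$ with positive probability, which is a contradiction.

(b) Suppose $s_0\in W_I$. Start with $J=I$ and follow the strategy for $W_J$, with no alarms. When $M_j\ge1/\epsilon$ for some $j\in J$, delete $j$ permanently. This is possible because $W_J\subseteq W_{J\setminus j}$. If $J$ becomes empty, act arbitrarily. For the final set $J$, the play is $J$-stealthy, so $\Phi_i$ holds for all $i\in J$. The active pattern is deleted with probability at most $\epsilon$.

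Conversely, let $L_J=\{s:0\in R_J(s)\}$. We prove $L_J\subseteq W_J$ by induction, which gives $L_J\subseteq\bigcap_jW_{J\setminus j}$ to start with. Let $C$ contain all transitions from the pairs with $0\in R_J(e)$. Its states are $L_J$, by Lemma 7 and because $0$ is an extreme point of the cube.

At such a pair, (1) forces $x_i^y=0$ whenever $y$ is possible for $i$. For the other $i$, the risk at $\delta(e,y)$ is zero by (R). Hence all successors lie in $L_J$, and $C$ is a controller restriction of $G_{\rm all}$.

Suppose a nonempty lost $J$-arena $H$ were an adversary restriction of $C$. By Lemma 8, one of the sets generating $R_J\langle H\rangle$ would contain $0$. But no exit of $H$ is a pair of $C$, every point of $R_J^-(s)$ has a coordinate equal to one, and $H$ has no nonempty won controller restriction. Thus $C$ is clean, and $L_J\subseteq W_J$.

Finally, $|S|$ is at most doubly exponential in the input size, while $d$ and $|Y|$ are at most exponential. There are at most $2^m$ calls to Algorithm 2, each with at most $|S|+1$ rounds. Lemma 6 gives doubly exponential time. For $m=1$ and $r_1=\emptyset$, both problems are almost-sure temporal logic synthesis for MDPs, which is 2EXPTIME-hard [27]. ∎

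### F. Continuous Belief Spaces

Keep $U$ and $Y$ finite and keep the conditional laws $p_i$ of Assumption 1, but let $\mathbb B_i=[0,1]^n$ and drop rationality of $p_i$. Suppose that $F_i$, $p_i$, and the functions $l$ in the predicates $l\le0$ are computable and have a known Lipschitz constant $\Lambda$ in the belief. Suppose also that the initial beliefs are rational and their labels are known. Distances in this subsection are in the maximum norm.

In the *$\eta$-perturbed problem*, the adversary may also change the law of the intact readings by $\eta$, move each updated belief by $\eta$, and choose the truth value of each predicate with $|l|\le\eta$. The controller sees the resulting beliefs and truth values. Let $V_\eta^*$ be the optimal probability of this problem.

**Corollary 1.** *Under these assumptions, for rational $\eta,\alpha>0$ one can compute a policy for the unperturbed system that guarantees probability at least $V_\eta^*-\alpha$. If the perturbed problem has a zero-risk policy, one can compute a zero-risk policy for the unperturbed system.*

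*Proof.* Take a rational grid that contains the initial beliefs and has mesh at most $\eta/(4\Lambda+4)$. On it, compute rational approximations $\tilde F_i,\tilde p_i,\tilde l$ with error at most $\eta/4$.

An extended output consists of $y$ and, for each filter, a next grid point and truth values. Call it *allowed* if each next point is within $\eta/2$ of the value of $\tilde F_i$, and its truth values agree with the sign of $\tilde l$ wherever $|\tilde l|>\eta/2$. Let $\mathcal P_i(e)$ consist of the laws on allowed outputs whose intact marginal is within $\eta/2$ of $\tilde p_i$. With the automata, this defines an attack model.

Every attack in this model is an attack in the perturbed problem. Its value is therefore at least $V_\eta^*$, and it inherits any zero-risk policy. Conversely, run the exact filters, round their beliefs to the grid, and attach the true labels. By the choice of mesh and convexity of the polytopes, every unperturbed attack becomes an attack in the model. Apply Theorems 1 and 2. ∎

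We do not claim that $V_\eta^*$ tends to the unperturbed value as $\eta\to0$.

## V. Case Study

Both examples use two sensors. Under pattern $i\in\{1,2\}$, sensor $i$ is intact and the other is attacked.

### A. Crossing at a Traffic Light

A light is initially red. It is then green with probability $\pi\in(0,1)$, independently at each step. Both sensors report its color, after which a robot crosses or waits. The task is
$$\varphi=\Box\Diamond\,\mathit{cross}\ \wedge\ \Box(\mathit{cross}\to\mathit{green}).$$
The color cannot be reconstructed when the sensors disagree.

If $\pi>1/2$, every law in $\mathcal P_1\cap\mathcal P_2$ shows two greens with positive probability. Every nonempty $\{1,2\}$-stealthy set therefore contains that output. Let the robot discard sensor $i$ when $M_i\ge1/\epsilon$, and cross when all remaining sensors show green. By Lemma 3, it succeeds with probability at least $1-\epsilon$. Hence $V^*=1$.

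This value is not attained. If sensor 2 always reports red, a zero-risk policy must eventually cross. The history at which it does so is also possible when sensor 2 is intact.

If $\pi\le1/2$, some law in $\mathcal P_1\cap\mathcal P_2$ never shows two greens. Under that law, every play violates $\Phi_1$ or $\Phi_2$. Hence $V^*=1/2$, attained by trusting a randomly chosen sensor.

For every $\pi$, no finite-memory controller, even a randomized one, guarantees more than $1/2$. Let the attacked sensor imitate an independent light for $N$ steps and then report red forever. During the imitation, the memory and the last output form the same finite Markov chain under both patterns. It enters a recurrent class with probability tending to one as $N\to\infty$.

If that class permits crossing without two greens, such a crossing occurs by time $N$ with probability tending to one. If it does not, the robot stops crossing once the imitation ends. The two risks therefore sum to at least one. Thus the monitors in Theorem 1 cannot be replaced by finite memory.

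### B. An Attack with Two Layers

Now both sensors report a fresh fair bit, with initial bit $0$. The filters start with conflicting beliefs about a constant parameter, which equals $i$ under pattern $i$. The controller may output a bit or stop. It succeeds in any of these cases:

- it stops after a true bit $1$ when the parameter is $1$;
- it stops after a true bit $0$ when the parameter is $2$;
- it never stops, and eventually always outputs the last true bit.

Suppose the adversary always uses laws in $\mathcal P_1\cap\mathcal P_2$, and so imitates an intact sensor exactly. Then the reports $01$ and $10$ always have equal conditional probability. The policy that stops after $10$, and otherwise copies sensor 1, succeeds almost surely.

However, $\{00,01,11\}$ is stealthy with layers $\{00,11\}$ and $\{01\}$. On the outputs $(00,01,11)$, take
$$p_{1,n}=\big(\tfrac12-\epsilon_n,\ \epsilon_n,\ \tfrac12\big),\qquad p_{2,n}=\big(\tfrac12,\ \epsilon_n,\ \tfrac12-\epsilon_n\big),\qquad\epsilon_n=\frac1{n+N},$$
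with $N\ge2$. The report $01$ occurs infinitely often almost surely, and $10$ never occurs. Almost every play therefore fails for at least one pattern. Since $\sum_n\epsilon_n^2\to0$ as $N\to\infty$, the two laws become arbitrarily close in total variation. Hence $V^*=1/2$, again attained by trusting a random sensor. An analysis restricted to exact imitation would report probability one.

## VI. Conclusion

For discrete-time systems with finite filter banks, we showed that the optimal probability of satisfying a temporal logic task under sensor faults and attacks is computable to any precision. We also showed that both probability-one problems are 2EXPTIME-complete. A filter bank, finite memory, boundedly many random choices, and one monitor per pattern suffice for near-optimal control. We have not bounded the number of iterations of Algorithm 1, and we have not decided Problem 1 in the boundary case $1-\epsilon=V^*<1$.
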